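# What Hessian Sparsification Can Do to the Spectrum in Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Newton methods for entropic optimal transport delete off-diagonal entries of the Hessian, and this is known to move the two extreme eigenvalues inward. We determine exactly which changes of the whole spectrum can occur, when unchanged eigenvalues are cancelled and the problem size is unrestricted. Deleting entries from a Hessian, or from an already sparsified one, can replace a list of positive eigenvalues by a disjoint list if and only if three conditions hold. The sum is preserved, the range shrinks strictly at both ends, and $\sum f$ strictly decreases for every non-affine $f$ whose derivatives of orders $2,4,6,\dots$ are nonnegative on that range. These conditions do not imply majorization. When the listed numbers are distinct, every such change is produced from a full Hessian by keeping the first row, the first column and the entries above a suitable threshold. For lists symmetric about a common center, the criterion reduces to finitely many power-sum inequalities.

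## 1. Introduction

Entropic optimal transport (OT) couples two probability vectors $a$ and $b$, given a cost matrix $M$ and a parameter $\eta>0$, by solving

$$\min_{P\mathbf 1_m=a,\;P^T\mathbf 1_n=b,\;P\ge0}\ \langle P,M\rangle+\eta\sum_{i,j}P_{ij}(\log P_{ij}-1).$$

The Hessian $H$ of the dual problem is dense. The sparse-plus-low-rank (SPLR) method of Wang & Qiu (2025) keeps its diagonal, the first row and column of its off-diagonal block, and the largest remaining entries. Their main structural result is that this lowers $\lambda_{\max}$ and raises $\lambda_{\min}$.

Iterative solvers also depend on the eigenvalues in between, so we ask: **which changes of the spectrum can sparsification produce?** It preserves the trace and pulls in both ends, which suggests majorization as the answer. That guess already fails for the uniform $3\times3$ plan.

We give the answer up to unchanged eigenvalues. Theorem 3.1 gives necessary conditions, and Theorem 3.2 shows that they are sufficient. Theorem 3.3 shows that, for lists of distinct numbers, the SPLR rule with a suitable threshold realizes every permitted change exactly. The size of the problem and the fraction of entries kept depend on the lists.

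## 2. Background and Related Work

**Notation.** A *list* is a finite multiset, and unions of lists add multiplicities. For lists $\alpha,\beta$ of equal length and equal sum, put

$$\psi_{\alpha,\beta}(t)=\sum_i(\alpha_i-t)_+-\sum_i(\beta_i-t)_+=\sum_i(t-\alpha_i)_+-\sum_i(t-\beta_i)_+ .$$

This function is additive under unions and vanishes outside the convex hull of the lists. For smooth $f$ it satisfies $\sum f(\alpha_i)-\sum f(\beta_i)=\int f''\psi_{\alpha,\beta}$. The list $\alpha$ majorizes $\beta$ exactly when $\psi_{\alpha,\beta}\ge0$.

We call a smooth function *absolutely convex* on an open interval if $f^{(\ell)}\ge0$ there for every even $\ell\ge2$. We use *Bernstein's theorem*: if a function and all its derivatives are nonnegative on $[c,d)$, it equals its Taylor series at $c$ on $[c,d)$ (Widder, 1941, Ch. IV).

**The Hessian.** Let $T\in\mathbb R^{n\times m}$ be the current plan divided by $\eta$, and let $\tilde T$ consist of its first $m-1$ columns. For a *pattern* $\Omega\subseteq[n]\times[m-1]$, let $\tilde T_\Omega$ keep only the entries in $\Omega$, and set

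$$H_\Omega=\begin{pmatrix}\mathbf{diag}(T\mathbf 1_m)&\tilde T_\Omega\\ \tilde T_\Omega^T&\mathbf{diag}(\tilde T^T\mathbf 1_n)\end{pmatrix}.$$

The full pattern gives $H$. Each $H_\Omega$ is positive definite, because it is diagonally dominant with a strictly dominant row in every connected component. Every entrywise positive $T$ occurs at the optimum of some problem: take $\eta=1/\sum T_{ij}$, $P=\eta T$ and $M_{ij}=-\eta\log P_{ij}$.

The *threshold pattern* $\Omega(\tau)$ consists of the first row, the first column, and all positions with $T_{ij}\ge\tau$. This is the SPLR rule with the percentage left free.

**Sparsification schemes.** Sparse Newton methods for OT are developed by Tang et al. (2024), Tang & Qiu (2024) and Pan et al. (2026). The closest result to ours is the theorem of Wang & Qiu (2025) on extreme eigenvalues, which also underlies the solver of Qiu (2026). I know of no earlier converse to it.

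**Inverse eigenvalue problems.** When all off-diagonal entries of an arbitrary symmetric matrix are deleted, the possible changes are given by majorization (Horn, 1954). Allowing auxiliary eigenvalues follows Boyle & Handelman (1991), who characterize the nonzero spectra of primitive matrices. It also resembles catalytic majorization (Turgut, 2007). Filling in zero entries by the implicit function theorem is a standard device (Barrett et al., 2017), which we apply to two spectra at once.

**Matrix functions.** Micchelli & Willoughby (1979) relate signs of the entries of $f(X)$ to divided differences of $f$. Our Lemma A.1 combines their viewpoint with the classical path expansion of the resolvent (Godsil, 1993, Ch. 4). Brady (2011) studies orders on lists defined by the sign of a single higher derivative. Our main contribution is the realization of prescribed changes.

## 3. The Spectrum of the Sparsified Hessian

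We say that a pair $(X,Y)$ of symmetric matrices *replaces $\lambda$ by $\mu$* if, for some list $\nu$,

$$\operatorname{spec}X=\lambda\cup\nu,\qquad\operatorname{spec}Y=\mu\cup\nu .$$

Throughout, $\lambda$ and $\mu$ are lists of $k\ge1$ positive numbers **with no value in common**. Any two different spectra of the same size give such lists after cancellation. Put $\lambda_-=\min\lambda$, $\lambda_+=\max\lambda$ and $I=(\lambda_-,\lambda_+)$.

**Definition.** We write $\lambda\rhd\mu$ if:

- **(C1)** $\sum\lambda_i=\sum\mu_i$;
- **(C2)** every $\mu_i$ lies in $I$;
- **(C3)** $\sum f(\lambda_i)>\sum f(\mu_i)$ for every non-affine $f$ that is continuous on $\bar I$ and absolutely convex on $I$.

### 3.1. Deleting Entries

The graph of $H_\Omega$ is bipartite, so every path from a row to a column has an even number of vertices. This is why derivatives of even order appear.

**Theorem 3.1.** *Let $T>0$ and $\Omega\subset\Omega'$. If $(H_{\Omega'},H_\Omega)$ replaces $\lambda$ by $\mu$, then $\lambda\rhd\mu$.*

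*Proof.* Let $X_t=H_\Omega+t(H_{\Omega'}-H_\Omega)$. For smooth $f$,

$$\frac{d}{dt}\operatorname{tr}f(X_t)=2\sum_{(i,j)\in\Omega'\setminus\Omega}T_{ij}\,f'(X_t)_{i,n+j}.$$

Apply Lemma A.1 to $f'$ and integrate over $t\in[0,1]$. All path weights are nonnegative. We therefore obtain finitely many nonnegative, compactly supported measures $\rho_2,\rho_4,\dots$, independent of $f$, such that

$$\sum_i f(\lambda_i)-\sum_i f(\mu_i)=\sum_{\ell\text{ even}}\int f^{(\ell)}\,d\rho_\ell.\tag{1}$$

By the last assertion of Lemma A.1, $\rho_2$ gives positive mass to the complement of every finite set.

Taking $f(x)=x$ gives (C1). Taking $f(x)=e^{tx}$ gives

$$\sum_i e^{t\lambda_i}-\sum_i e^{t\mu_i}=\sum_\ell t^\ell\int e^{tx}\,d\rho_\ell(x)\ge0 .$$

Letting $t\to\pm\infty$ shows that $\mu\subset\bar I$. The lists share no value, so (C2) follows. The same identity gives $\int e^{tx}d\rho_\ell\le\sum_ie^{t\lambda_i}$ for $|t|\ge1$. Hence every $\rho_\ell$ is supported in $\bar I$.

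Now let $f$ be as in (C3). We first show that $f''$ has at most one zero in $I$. It is nonnegative and convex, so otherwise it vanishes near some point $c$. Then both functions $t\mapsto f''(c\pm t)$ have all derivatives nonnegative for $t\ge0$, since each odd derivative is nondecreasing and starts at zero. Bernstein's theorem gives $f''\equiv0$, a contradiction.

Let $c_0$ be the midpoint of $I$. For $0<r<1$, the function $f_r(x)=f(c_0+r(x-c_0))$ is absolutely convex on a neighborhood of $\bar I$. Apply (1) to $f_r$, discard the terms with $\ell\ge4$, and let $r\uparrow1$. Fatou's lemma gives

$$\sum_i f(\lambda_i)-\sum_i f(\mu_i)\ge\int_If''\,d\rho_2>0.\qquad\square$$

### 3.2. Realizing a Change

For the converse we use small cycles to produce the terms of (1) with $\ell\ge4$, approximately. What remains is a majorization, which $2\times2$ matrices realize exactly.

A *block* is a nonnegative symmetric matrix whose indices are labelled as rows or columns, with off-diagonal entries only between a row and a column. One symmetric pair of entries is *marked* for deletion. We use three kinds of block.

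- A **cycle block** is $y\,\mathrm{Id}+C_\ell(h,s)$, with $\ell\ge4$ even. Here $C_\ell(h,s)$ is the adjacency matrix of a cycle whose edges $\{1,2\},\{2,3\},\dots,\{\ell-1,\ell\}$ have weights $2h,h,2h,\dots,2h$. The marked edge $\{\ell,1\}$ has weight $s\le h$. Odd indices are rows.

- The **anchor block** will supply the first row of the plan. It is
$$\begin{pmatrix}y&h&0\\h&y&s\\0&s&y+2h\end{pmatrix},$$
with $s\le h$ marked. Indices 1 and 3 are rows.

- A **transfer block** has parameters $u\le v$ and $\delta>0$. It is
$$\begin{pmatrix}u&e\\e&v\end{pmatrix},\qquad e=\sqrt{\delta(v-u+\delta)},$$
with $e$ marked and index 1 a row. Deletion changes its eigenvalues from $(u-\delta,v+\delta)$ to $(u,v)$.

**Theorem 3.2.** *If $\lambda\rhd\mu$, there are $T>0$ and $\Omega\subset\Omega'$ such that $(H_{\Omega'},H_\Omega)$ replaces $\lambda$ by $\mu$.*

*Proof.* **Step 1: cycles.** Lemma A.2 gives nonzero, nonnegative functions $\phi_4,\phi_6,\dots,\phi_K\in C_c^\infty(I)$ with

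$$\psi_{\lambda,\mu}-\sum_\ell\phi_\ell^{(\ell-2)}>0\quad\text{on }I.\tag{2}$$

Choose a compact interval $I_0\subset I$ whose interior contains their supports. On $I_0$, the left side of (2) is bounded below by a positive constant.

Fix $h<\lambda_-/8$ small enough for Lemma A.3, and small enough that the $4h$-neighborhood of the supports lies in $I_0$. Put

$$\tau=h^2/(2\lambda_+)<h .$$

Lemma A.3 gives finitely many cycle blocks, with marked entries below $\tau$, whose $\psi$-functions sum to a uniform approximation of $\sum\phi_\ell^{(\ell-2)}$. Add one anchor block with $y\in\operatorname{supp}\phi_4$ and a very small $s\in(0,\tau)$. Its $\psi$-function is $O(s)$.

Let $\alpha$ and $\beta$ list the eigenvalues of all these blocks before and after deletion. They lie in the interior of $I_0$. With a sufficiently accurate approximation, (2) gives

$$\psi_{\lambda,\mu}-\psi_{\alpha,\beta}>0\quad\text{on }I.\tag{3}$$

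Within each block, the eigenvalues before and after deletion are all distinct. For cycles this is part of Lemma A.3. The anchor has simple spectrum for small $s$, and its characteristic polynomial takes the nonzero value $-s^2(z-y)$ at each of $z=y-h,\,y+h,\,y+2h$.

Shift each block by a small generic multiple of the identity. This preserves (3), and makes the entries of $\alpha\cup\beta$ distinct and different from those of $\lambda\cup\mu$.

**Step 2: transfers.** Put $\xi=\lambda\cup\beta$ and $\zeta=\mu\cup\alpha$. By (3), $\psi_{\xi,\zeta}>0$ on $I$, so $\xi$ majorizes $\zeta$. By the Hardy–Littlewood–Pólya lemma, $\zeta$ is reached from $\xi$ by finitely many steps of the form $(u-\delta,v+\delta)\mapsto(u,v)$ with $u\le v$ (Marshall et al., 2011, Lemma 2.B.1). Subdivide the steps so that every $e$ is below $\tau$, and take one transfer block for each step.

Let $X$ be the direct sum of all blocks, and let $Y$ be $X$ with the marked entries deleted. Each intermediate value of the chain is the output of one transfer and the input of a later one. If $\omega$ lists these values, then

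$$\operatorname{spec}X=\lambda\cup\nu,\qquad\operatorname{spec}Y=\mu\cup\nu,\qquad\nu=\alpha\cup\beta\cup\omega.\tag{4}$$

The diagonal entries of $X$ lie in $\bar I$, and its off-diagonal row sums are at most $3h<\lambda_-$. Lemma A.4 completes the proof. $\square$

### 3.3. Realizing a Change by Thresholding

The matrix $X$ above is block diagonal. A full Hessian has a positive off-diagonal block, whose column sums equal the corresponding diagonal entries. We now impose both properties while keeping (4) exact.

**Theorem 3.3.** *Suppose that the $2k$ entries of $\lambda\cup\mu$ are distinct. Then $\lambda\rhd\mu$ if and only if there are $T>0$ and $\tau>0$ such that $(H,H_{\Omega(\tau)})$ replaces $\lambda$ by $\mu$.*

*Proof.* Necessity is Theorem 3.1. For sufficiency, keep Step 1 of the previous proof, including $h$ and $\tau$.

**Step 1: a chain with simple spectra.** Write $\xi_1<\dots<\xi_R$ and $\zeta_1<\dots<\zeta_R$, and set $\Delta_i=\sum_{j\le i}(\zeta_j-\xi_j)$. For $i<R$ and $t\in(\xi_i,\xi_{i+1})$, we have

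$$0<\psi_{\xi,\zeta}(t)\le\sum_{j\le i}(t-\xi_j)-\sum_{j\le i}(t-\zeta_j)=\Delta_i .$$

Take $L$ large and choose $0=S_{i,0}<S_{i,1}<\dots<S_{i,L}=\Delta_i$ with $|S_{i,r}-r\Delta_i/L|<\Delta_i/(2L)$. Perform $L$ sweeps, starting from $\xi$. In sweep $r$, for $i=1,\dots,R-1$ in turn, raise entry $i$ and lower entry $i+1$ by $S_{i,r}-S_{i,r-1}$.

The chain ends at $\zeta$ and stays within $O(1/L)$ of the segment from $\xi$ to $\zeta$. For large $L$, every vector in it is therefore strictly increasing, and every step is given by a transfer block with $u<v$ and $e<\tau$.

An intermediate value of entry $j$ has the form $\xi_j+S_{j,r}-S_{j-1,r'}$ with $r'\in\{r,r+1\}$, where $S_{0,\cdot}=S_{R,\cdot}=0$. Regard these values as affine functions of the free variables $S_{i,r}$, $0<r<L$. Their linear parts are nonzero and pairwise different. A generic choice thus makes them distinct from each other and from $\xi\cup\zeta$. With this chain, (4) holds and both $X$ and $Y$ have simple spectra.

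**Step 2: filling in the zeros.** Declare index 1 of the anchor to be the first row, and index 2 of some cycle block to be the first column. Neither meets a marked entry. Let $\mathbf p$ collect the parameters $(u,v,\delta)$ of all transfer blocks, with present value $\mathbf p_0$.

Define $X(\mathbf p,\varepsilon)$ by putting $\varepsilon$ in every empty row–column position. Define $Y(\mathbf p,\varepsilon)$ by deleting the marked entries and those $\varepsilon$'s that lie outside the first row and column. Near $(\mathbf p_0,0)$, the eigenvalues of both matrices are smooth functions.

Let $Z=\lambda\cup\mu\cup\nu$, a set of distinct numbers. For $z\in\lambda\cup\nu$, let $x_z$ be the eigenvalue of $X(\mathbf p,\varepsilon)$ near $z$, and for $z\in\mu$ put $x_z\equiv z$. Likewise, for $z\in\mu\cup\nu$, let $y_z$ be the eigenvalue of $Y(\mathbf p,\varepsilon)$ near $z$, and for $z\in\lambda$ put $y_z\equiv z$. Set

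$$E(\mathbf p,\varepsilon)=(x_z-y_z)_{z\in Z}.$$

Then $E(\mathbf p_0,0)=0$. Equality of the two traces and (C1) show that $E$ takes values in the hyperplane $V$ of zero-sum vectors.

At $\varepsilon=0$, varying one transfer block changes only the four coordinates of $E$ indexed by $u-\delta,\ v+\delta,\ u,\ v$. The change is

$$(du-d\delta,\ dv+d\delta,\ -du,\ -dv),$$

which is an arbitrary zero-sum vector on those four coordinates.

These four-element sets cover $Z=\xi\cup\zeta\cup\omega$. They form a connected hypergraph, because successive transfers involving the same entry share a value, and every adjacent pair of entries is involved in a transfer. Hence $D_{\mathbf p}E(\mathbf p_0,0)$ maps onto $V$.

The implicit function theorem gives $\mathbf p(\varepsilon)\to\mathbf p_0$ with $E(\mathbf p(\varepsilon),\varepsilon)=0$. For small $\varepsilon>0$, the resulting pair, again called $(X,Y)$, replaces $\lambda$ by $\mu$ exactly. The row–column block $W$ of $X$ is now entrywise positive.

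**Step 3: matching the column sums.** We seek multipliers $\kappa_i$ for the rows, with $\kappa_1=1$, such that

$$\sum_i\kappa_iW_{ij}=X_{jj}\quad\text{for every column }j.\tag{5}$$

There is one more row than there are columns, so this system is square. At $\varepsilon=0$ it separates into blocks.

- A transfer block gives $\kappa=v/e>2$.
- The second row of the anchor gives $\kappa=(y-h)/s>2$.
- A cycle block gives $\kappa_{j-1}=(y-h_j\kappa_{j+1})/(2h)$ for even $j$, with cyclic indices and $h_j\in\{h,s\}$. This map is a contraction in the maximum norm and preserves the box with sides $[y/(4h),\,y/(2h)]$. Its unique fixed point lies in that box.

The system is thus nonsingular. For small $\varepsilon$, its solution has $\kappa_i>2$ for all $i\ne1$, and $\kappa_i<\lambda_+/h$ for rows of cycle blocks.

For $i\ne1$, put $N_i=\lceil\kappa_i^2\rceil$. There is a positive vector $c_i\in\mathbb R^{N_i}$ with

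$$\|c_i\|_2=1,\qquad\|c_i\|_1=\kappa_i,\qquad\min_rc_{i,r}\ge1/(2\kappa_i).$$

To construct it, take $N_i-1$ entries equal to $t\le N_i^{-1/2}$ and one equal to $\sqrt{1-(N_i-1)t^2}$. The $\ell_1$ norm ranges from $1$ to $\sqrt{N_i}$, so it equals $\kappa_i$ for some $t$. Then $\kappa_i\le\kappa_i^2t+1$, which gives $t\ge1/(2\kappa_i)$.

In both $X$ and $Y$, replace row index $i$ by $N_i$ copies. Each copy has the same diagonal entry as $i$, and copy $r$ has the off-diagonal entries of $i$ multiplied by $c_{i,r}$. An orthogonal change of basis among the copies shows that both spectra simply gain $N_i-1$ copies of $X_{ii}$. So the new pair still replaces $\lambda$ by $\mu$.

Let $\tilde T$ be the new row–column block of $X$. By (5), its column sums equal the corresponding diagonal entries. Its row sums are at most $3h+o(1)$ as $\varepsilon\to0$, so they are smaller than the corresponding diagonal entries. Put the differences in a last column. This defines $T>0$ whose Hessian $H$ is the new $X$.

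Every deleted entry is below $\tau$ and lies outside the first row and column. Every retained entry outside that row and column comes from an unmarked cycle edge, so it is at least $h\cdot h/(2\lambda_+)=\tau$. Hence the new $Y$ is $H_{\Omega(\tau)}$. $\square$

**Remark.** The fraction of entries kept cannot be prescribed for all lists at once. Suppose a fraction $\theta$ of the entries of $\tilde T$ are at least $\tau$, and let $\Sigma$ be the sum of all its entries. Then $\theta n(m-1)\tau\le\Sigma\le\lambda_{\max}(H)\min(n,m-1)$, so

$$\sum\lambda_i^2-\sum\mu_i^2=2\sum_{\text{deleted}}T_{ij}^2\le2\tau\Sigma\le2\lambda_{\max}(H)^2/\theta .$$

Here $\lambda_{\max}(H)=\lambda_+$, by the strict inequality of Wang & Qiu (2025). For fixed $\theta$, this bound fails if $\lambda$ is a long list clustered equally near 1 and 3, and $\mu$ is clustered near 2. Yet $\lambda\rhd\mu$ for such lists whenever their sums agree.

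### 3.4. Consequences

For symmetric lists, condition (C3) becomes explicit.

**Corollary 3.4.** *Let $\lambda=(c\pm u_i)_i$ and $\mu=(c\pm v_i)_i$, with $u_i,v_i\ge0$ and with no value common to $\lambda$ and $\mu$. Then $\lambda\rhd\mu$ if and only if*

$$\sum_iu_i^{2j}>\sum_iv_i^{2j}\quad\text{for all }j\ge1.$$

*If $\max u>\max v$, only those $j$ with $(\max u)^{2j}\le k(\max v)^{2j}$ need to be checked.*

*Proof.* For necessity, take $f(x)=(x-c)^{2j}$. Conversely, (C1) is automatic. Condition (C2) follows by letting $j\to\infty$, since the lists share no value.

Given $f$ as in (C3), let $F(t)=f(c+t)+f(c-t)$. Its odd derivatives vanish at zero and are nondecreasing. Bernstein's theorem therefore gives

$$F(t)=F(0)+\sum_{j\ge1}b_jt^{2j},$$

with $b_j\ge0$ not all zero. By continuity and monotone convergence, this also holds at $t=\max u$. Hence $\sum F(u_i)>\sum F(v_i)$, which is (C3). For the final assertion, bound $\sum v_i^{2j}$ by $k(\max v)^{2j}$. $\square$

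The theorems also identify the trace statistics that thresholding never increases.

**Corollary 3.5.** *A smooth $f$ on $(0,\infty)$ satisfies $\operatorname{tr}f(H_{\Omega(\tau)})\le\operatorname{tr}f(H)$ for all sizes, all $T>0$ and all $\tau>0$ if and only if it is absolutely convex. In particular, for $p\ge1$, thresholding never increases the Schatten $p$-norm exactly when*

$$p\in[1,2]\cup[3,4]\cup[5,6]\cup\cdots.$$

*Proof.* Sufficiency follows from Theorem 3.1. Suppose that $f^{(\ell)}(y)<0$ for some even $\ell\ge2$.

If $\ell=2$, take a transfer block with $u<v$ and all eigenvalues near $y$. If $\ell\ge4$, take a cycle block at $y$, first with $h$ small and then with $s$ sufficiently small, and use (7) below. In either case deletion increases $\operatorname{tr}f$, and the eigenvalues before and after are all distinct.

By Lemma A.4 and Theorem 3.1, these two lists satisfy $\lambda\rhd\mu$. Theorem 3.3 then gives a counterexample by thresholding.

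Finally, for $p\ge1$, the product $p(p-1)\cdots(p-\ell+1)$ is nonnegative for every even $\ell$ exactly when $p$ is an integer or $\lfloor p\rfloor$ is odd. $\square$

## 4. Numerical Examples

**Majorization fails.** Let $T$ be the $3\times3$ matrix of ones, and keep only the first row and column of $\tilde T$. The spectrum changes from

$$\{3,\,3,\,3,\,3\pm\sqrt6\}\qquad\text{to}\qquad\Big\{3,\ 3\pm\sqrt{2-\sqrt2},\ 3\pm\sqrt{2+\sqrt2}\Big\}.$$

The sum of the two largest eigenvalues rises from about $8.449$ to about $8.613$. Although the condition number falls, conjugate gradients in exact arithmetic needs five steps instead of three for a generic right-hand side.

**A permitted change.** Let $\lambda=(1,5,7,11)$ and $\mu=(2,3,9,10)$. Both interior eigenvalues move outward, and $\lambda$ does not majorize $\mu$. With $c=6$, we have $25^j+1>16^j+9^j$ for all $j\ge1$. So thresholding some Hessian makes exactly this change and leaves all its other eigenvalues fixed.

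**A forbidden change.** Let $\lambda=(1,6,7,19,20,25)$ and $\mu=(2,3,12,14,23,24)$. The sum is preserved, the range shrinks at both ends, the sum of squares falls and the product rises. However, with $c=13$,

$$12^4+7^4+6^4=24433<24642=11^4+10^4+1^4.$$

No sparsification of any size makes this change.

## 5. Conclusion

Up to unchanged eigenvalues, the changes that deleting Hessian entries can produce are exactly those allowed by (C1)–(C3). For lists of distinct numbers, thresholding a full Hessian already produces all of them. Our construction gives no useful bound on the size of the plan. The corresponding questions for a fixed size, for a fixed fraction of retained entries, and for thresholding with repeated values in the lists remain open.

## A. Appendix

### A.1. Technical Lemmas

For a path $\gamma$ with no repeated vertex, write $|\gamma|$ for its number of vertices and $w(\gamma)$ for the product of the matrix entries along it.

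**Lemma A.1.** *Let $X$ be real symmetric and $i\ne j$. For each such path $\gamma$ from $i$ to $j$, there is a probability measure $\pi_{X,\gamma}$ on $[\lambda_{\min}(X),\lambda_{\max}(X)]$, weakly continuous in $X$, such that every smooth $g$ satisfies*

$$g(X)_{ij}=\sum_\gamma\frac{w(\gamma)}{(|\gamma|-1)!}\int g^{(|\gamma|-1)}\,d\pi_{X,\gamma}.\tag{6}$$

*If $X_{ij}\ne0$, the measure for the one-edge path gives positive mass to the complement of every finite set.*

*Proof.* Write $X=U\mathbf{diag}(\theta)U^T$ with $U$ orthogonal. Expanding a cofactor by permutations gives the path formula

$$\big((z-X)^{-1}\big)_{ij}=\sum_\gamma w(\gamma)\,\frac{\det(z-X)_{\gamma^c,\gamma^c}}{\det(z-X)}.$$

By Jacobi's complementary minor identity and the Cauchy–Binet formula, the ratio equals

$$\det\big((z-X)^{-1}\big)_{\gamma,\gamma}=\sum_{|S|=|\gamma|}(\det U_{\gamma,S})^2\prod_{r\in S}(z-\theta_r)^{-1}.$$

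The weights $(\det U_{\gamma,S})^2$ sum to one. For a polynomial $g$, multiply by $g(z)$ and take the Cauchy integral around the spectrum. The product indexed by $S$ yields the divided difference of $g$ at $(\theta_r)_{r\in S}$.

By the Hermite–Genocchi formula, this divided difference is $1/(|\gamma|-1)!$ times the mean of $g^{(|\gamma|-1)}(\sum_{r\in S}t_r\theta_r)$, where $t$ is uniform on the simplex. Let $\pi_{X,\gamma}$ be the law of $\sum_{r\in S}t_r\theta_r$ when $S$ is drawn with the weights above. This proves (6) for polynomials, and approximation extends it to smooth $g$. The Cauchy integrals show that the moments of $\pi_{X,\gamma}$ are continuous in $X$, which gives weak continuity.

For the last assertion, put $q_r=(U_{ir},U_{jr})$. These vectors span $\mathbb R^2$. Suppose that every linearly independent pair $q_r,q_{r'}$ has $\theta_r=\theta_{r'}$. Fix one such pair. Every nonzero $q_r$ is independent of one of its members, so all nonzero $q_r$ have the same eigenvalue. Then $X_{ij}=\sum_r\theta_rU_{ir}U_{jr}=0$.

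So if $X_{ij}\ne0$, some independent pair has different eigenvalues. It contributes a positive multiple of the uniform law on the interval between them. $\square$

**Lemma A.2.** *If $\lambda\rhd\mu$, there are an even $K\ge4$ and nonzero, nonnegative $\phi_4,\phi_6,\dots,\phi_K\in C_c^\infty(I)$ satisfying (2).*

*Proof.* Write $\psi=\psi_{\lambda,\mu}$ and $J=[\min\mu,\max\mu]$. By (C1) and (C2),

$$\psi(t)\ge t-\lambda_-\ \text{ for }t\in(\lambda_-,\min\mu],\qquad\psi(t)\ge\lambda_+-t\ \text{ for }t\in[\max\mu,\lambda_+).$$

It suffices to find nonnegative $\phi_\ell$, since a small bump can then be added to each. Suppose that none exist. Take compact intervals $J_K$ increasing to $I$, with $J$ in their interiors.

Consider the functions $\psi-\sum_{\ell\le K}\phi_\ell^{(\ell-2)}$ with $0\le\phi_\ell\in C_c^\infty(\operatorname{int}J_K)$. They are positive on $I\setminus J_K$, so none is positive on all of $J_K$. They therefore form a convex subset of $C(J_K)$ that is disjoint from the open cone of strictly positive functions.

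The Hahn–Banach theorem gives a nonzero, nonnegative measure $g_K$ on $J_K$ whose integral against each of them is at most zero. Hence

$$\int\psi\,dg_K\le0,\qquad g_K^{(\ell-2)}\ge0\ \text{ as distributions on }\operatorname{int}J_K\quad(\ell=4,6,\dots,K).$$

Since $\psi>0$ on $I\setminus J$, we have $g_K(J)>0$. Normalize so that $g_K(J)=1$. Then $\int_{I\setminus J}\psi\,dg_K\le\|\psi\|_\infty$, so the masses of the $g_K$ are uniformly bounded on each compact subset of $I$. A subsequence converges vaguely to a measure $g$ with $g(J)\ge1$.

All even distributional derivatives of $g$ are nonnegative on $I$. A distribution with nonnegative second derivative is a continuous convex function. Applying this to each even derivative shows that $g$ is a smooth function.

For $\chi\in C_c(I)$ with $0\le\chi\le1$ and $\chi=1$ on $J$, we have $\int\chi\psi\,dg_K\le0$. Pass to the limit in $K$, and then let $\chi\uparrow1$. This shows that $\psi g$ is integrable and $\int\psi g\le0$. In particular, $(t-\lambda_-)(\lambda_+-t)g(t)$ is integrable on $I$.

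Define

$$f(x)=-\int_I\frac{(\min(x,t)-\lambda_-)(\lambda_+-\max(x,t))}{\lambda_+-\lambda_-}\,g(t)\,dt .$$

Dominated convergence shows that $f$ is continuous on $\bar I$. Since $f''=g\not\equiv0$, it is non-affine and absolutely convex on $I$. Its kernel, including the minus sign, is $(x-t)_+$ plus an affine function of $x$. Therefore

$$\sum f(\lambda_i)-\sum f(\mu_i)=\int\psi g\le0,$$

which contradicts (C3). $\square$

**Lemma A.3.** *Let $\ell\ge4$ be even, let $0\le\phi\in C_c^\infty(\mathbb R)$ be nonzero, and let $\epsilon>0$. Let $\psi_s$ be the $\psi$-function of the spectra of $C_\ell(h,s)$ and $C_\ell(h,0)$. For every sufficiently small $h>0$, there are arbitrarily small $s>0$ and points $y_1,\dots,y_N\in\operatorname{supp}\phi$ such that*

$$\Big\|\sum_{r=1}^N\psi_s(\cdot-y_r)-\phi^{(\ell-2)}\Big\|_\infty<\epsilon .$$

*Moreover, for fixed $h$ and all sufficiently small $s>0$, the $2\ell$ eigenvalues of the two matrices are distinct.*

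*Proof.* There are two paths from $1$ to $\ell$: the marked edge, and the long path of weight $w=2^{\ell/2}h^{\ell-1}$. For $s\le h$, all spectra involved lie in $[-3h,3h]$. Integrating (6) over the marked entry gives

$$\operatorname{tr}f(C_\ell(h,s))-\operatorname{tr}f(C_\ell(h,0))=\frac{2sw}{(\ell-1)!}\int f^{(\ell)}\,d\bar\pi+\mathcal R,\tag{7}$$

where $\bar\pi$ is a probability measure on $[-3h,3h]$ and $|\mathcal R|\le s^2\max_{[-3h,3h]}|f''|$.

Put $A=\int\phi$ and $s=(\ell-1)!\,A/(2wN)$. Let $y_r$ be the smallest $(r/N)$-quantile of $\phi/A$. The measures $\sum_r\delta_{y_r}$ and $(N/A)\phi(y)\,dy$ have equal mass, and their distribution functions differ by at most one.

The total variation of $\psi_s$ is at most the sum of the displacements of the ordered eigenvalues. By Weyl's inequality, this is at most $\ell s$. Integration by parts therefore gives

$$\Big|\sum_r\psi_s(t-y_r)-\frac NA\int\psi_s(x)\phi(t-x)\,dx\Big|\le\ell s .$$

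The integral is the left side of (7) for any $f$ with $f''(x)=\phi(t-x)$. Since $\ell$ is even, $f^{(\ell)}(x)=\phi^{(\ell-2)}(t-x)$. Thus, uniformly in $t$,

$$\Big|\sum_r\psi_s(t-y_r)-\phi^{(\ell-2)}(t)\Big|\le3h\|\phi^{(\ell-1)}\|_\infty+\ell s+\frac{Ns^2}{A}\|\phi\|_\infty .$$

Choose $h$ small and then $N$ large. For fixed $h$, the last two terms are $O(1/N)$.

Finally, $C_\ell(h,0)$ is an irreducible tridiagonal matrix. Its eigenvalues are simple, and each unit eigenvector $q$ has $q_1q_\ell\ne0$. The corresponding eigenvalue of $C_\ell(h,s)$ has derivative $2q_1q_\ell$ at $s=0$, which proves distinctness for small $s>0$. $\square$

**Lemma A.4.** *Let $X$ be a strictly diagonally dominant direct sum of blocks, and let $Y$ be obtained by deleting the marked entries. Then there are $T>0$, patterns $\Omega\subset\Omega'$ and a number $c>0$ such that, up to a common permutation of indices, $H_{\Omega'}=X\oplus(c)$ and $H_\Omega=Y\oplus(c)$.*

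*Proof.* Take the row–column block of $X$ and replace its zeros by a small $\varepsilon>0$. By strict dominance, we can append a positive last column and a positive last row that make the original rows and columns sum to the corresponding diagonal entries of $X$. Put $1$ in the corner, and call the result $T$.

Let $\Omega'$ and $\Omega$ be the supports of the row–column blocks of $X$ and $Y$. Neither contains an $\varepsilon$ entry or an entry of the new row. The new row therefore contributes only its sum $c$, as a common eigenvalue. $\square$
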